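# Affine Varieties That Generate the Reproducing Kernel Hilbert Space of an Analytic Radial Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract** Sun and Zhou proved that Gaussian kernel functions centred on an affine variety never span a dense subspace of the reproducing kernel Hilbert space (RKHS). We show that this fails for a Baire generic entire radial kernel on $\mathbb R^n$, $n\ge2$. The spectral measure of such a kernel has full support, yet every union of a sphere and two parallel hyperplanes generates the whole RKHS. These kernels approximate the Gaussian uniformly and can be taken in $L^p$ for all $p>2n/(n-1)$. The proof rests on a Fourier uniqueness theorem for measures on any finite number of concentric spheres. We also prove two converse results. For a nonconstant radial kernel, no variety of codimension at least two generates the RKHS. For a nonzero radial kernel in $L^p$ with $p<2n/(n-1)$, no finite union of ellipsoids and hyperplanes does.

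**Keywords** Reproducing kernel Hilbert space · Radial Mercer kernel · Real analyticity · Affine variety · Heisenberg uniqueness pair

**Mathematics Subject Classification (2020)** 46E22 · 42B10 · 41A30

## 1 Introduction

A kernel algorithm whose data lie in a set $\overline x$ builds its output from the functions $K_x=K(x,\cdot)$ with $x\in\overline x$. What it can learn is therefore limited by the subspace
$$\mathcal H_{K,\overline x}=\overline{\operatorname{span}}\{K_x:x\in\overline x\}$$
of the RKHS $\mathcal H_K$. When the kernel is analytic, this subspace may be all of $\mathcal H_K$ even for very small sets.

Throughout, $n\ge2$. A *radial kernel* is a Mercer kernel on $\mathbb R^n$ of the form $K(x,y)=\varphi(|x-y|^2)$. Let $\sigma$ be the normalized measure on the unit sphere, and let $\Omega$ be the entire function with $\Omega(|x|^2)=\int e^{ix\cdot\omega}d\sigma(\omega)$. By Schoenberg's theorem [16], there is a unique finite positive measure $\nu$ on $[0,\infty)$ with
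$$\varphi(s)=\int\Omega(t^2s)\,d\nu(t).\tag{1.1}$$
The *spectral measure* $\mu$ is the image of $\nu\times\sigma$ under $(t,\omega)\mapsto t\omega$. The complexification of $\mathcal H_K$ consists of the functions
$$f(x)=\int e^{ix\cdot\xi}g(\xi)\,d\mu(\xi),\qquad g\in L^2(\mu),\quad \|f\|_K=\|g\|_{L^2(\mu)}.\tag{1.2}$$

**Definition 1** A set $\overline x\subset\mathbb R^n$ *generates* $\mathcal H_K$ if $\mathcal H_{K,\overline x}=\mathcal H_K$. Equivalently, no nonzero function (1.2) vanishes on $\overline x$.

For analytic radial kernels on a compact interval, Sun and Zhou [19, Theorem 3] proved that every infinite subset generates. They asked for conditions in several variables and gave two obstructions. One is that $\overline x$ lies in a hyperplane [19, Example 5]. The other, proved for the Gaussian, is that $\overline x$ lies in an *affine variety*, the common zero set of some nonzero polynomials [19, Corollary 2]. On the positive side, analyticity shows that sets of positive measure generate; see [11] for a recent account.

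The second obstruction extends easily to the familiar kernels. Suppose that $\mu$ dominates a positive multiple of Lebesgue measure on a ball $U$. Then $P(x)\int e^{ix\cdot\xi}h(\xi)d\xi$ has the form (1.2) for every polynomial $P$ and every $h\in C_c^\infty(U)$, so no variety generates. This covers all nonzero integrable kernels and all nonconstant completely monotone $\varphi$. One might expect the same for every analytic radial kernel whose spectral measure has full support. Our aim is to show that the opposite behaviour is typical, and to find limits on when it can occur.

**Definition 2** For $0<A\le\infty$, let $\mathcal K_A$ be the set of entire functions $\varphi$ of the form (1.1) with $\int t^{-(n-1)/2}d\nu(t)\le A$. It carries the topology of locally uniform convergence on $\mathbb C$.

Thus $\mathcal K_\infty$ describes all entire radial kernels. Our first main result is proved in Sect. 3.

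**Theorem 1** *Let $n\ge2$ and $0<A\le\infty$. The space $\mathcal K_A$ is completely metrizable, and the following hold for all $\varphi$ in a dense $G_\delta$ subset of it.*

(1) *The support of $\mu$ is $\mathbb R^n$.*

(2) *Every union of a sphere and two distinct parallel hyperplanes generates $\mathcal H_K$.*

The sets in (2) are varieties of degree four. By analytic continuation, a nonempty open piece of each component suffices. Hence every $f\in\mathcal H_K$ is determined by its values on the boundary of any slice cut from a ball by two parallel hyperplanes meeting its interior.

**Corollary 1** *For every $\varepsilon>0$ there is an entire radial kernel with properties* (1) *and* (2) *such that, for some constant $C$,*
$$\big|K(x,y)-e^{-|x-y|^2}\big|<\varepsilon,\qquad |K(x,y)|\le C(1+|x-y|)^{-(n-1)/2}\qquad\forall x,y\in\mathbb R^n.$$

These spaces are not degenerate: by (1) and [18], $\mathcal H_K$ is dense in $C_0(\mathbb R^n)$.

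Theorem 1 rests on a uniqueness theorem for the Fourier transform $\widehat\lambda(x)=\int e^{ix\cdot\xi}d\lambda(\xi)$, proved in Sect. 2.

**Theorem 2** *Let $n\ge2$, and let $T\subset[0,\infty)$ be a finite set or the range of a decreasing sequence. Let $\lambda$ be a finite complex measure carried by $\{\xi:|\xi|\in T\}$. If $\widehat\lambda$ vanishes on a sphere and on two distinct parallel hyperplanes, then $\lambda=0$.*

This gives a Heisenberg uniqueness pair in the sense of Hedenmalm and Montes-Rodríguez [8]. The closest earlier results concern measures on a single closed surface. Lev [12] and Sjölin [17] treated the circle, with $\widehat\lambda$ vanishing on a circle or on lines. Spheres and other quadrics are treated in [3, 6, 7], and boundaries of convex domains by Rigat and Wielonsky [15]. For measures on several parallel lines, the determining sets in [5] depend on the number of lines. In Theorem 2, one quartic serves for any finite number of spheres, and no radii are exceptional.

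**Example 1** In $\mathbb R^3$ let
$$K(x,y)=\sum_{j\ge1}2^{-j}\,\frac{\sin(t_j|x-y|)}{t_j|x-y|},\qquad t_j=1+\frac1j.$$
This explicit kernel has property (2) by Theorem 2. It lacks property (1), but $\mathcal H_K$ is still dense in $C(X)$ for every compact $X$. Indeed, if a measure on $X$ annihilates $\mathcal H_K$, its Fourier transform is entire and vanishes on the spheres $|\xi|=t_j$. It therefore vanishes on every line through the origin.

In Sect. 3 we also show that hypersurfaces cannot be replaced by varieties of lower dimension. Our second main result concerns the decay in Corollary 1. Recall that a nonconstant polynomial $Q$ is *hypoelliptic* if $D^\beta Q(x)/Q(x)\to0$ as $|x|\to\infty$ for all $\beta\ne0$. This holds whenever the leading form of $Q$ has no real zero other than the origin. In particular, it holds for a product of equations of ellipsoids.

**Theorem 3** *Let $V\subset\mathbb R^n$ be the union of finitely many hyperplanes and the real zero set of a hypoelliptic polynomial. If $K$ is a radial kernel and $\nu$ is not carried by a set of Hausdorff dimension zero, then $V$ does not generate $\mathcal H_K$. The condition on $\nu$ holds whenever $K\neq0$ and $K_0\in L^p(\mathbb R^n)$ for some $1\le p<2n/(n-1)$.*

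The kernels of Corollary 1 have $K_0\in L^p$ for all $p>2n/(n-1)$. So $2n/(n-1)$ is the exact critical exponent for this class of varieties, and the power $(n-1)/2$ in Corollary 1 cannot be increased. The same exponent occurs in a different problem, the injectivity of spherical means on $L^p$ [1]. We do not settle the endpoint, nor whether Theorem 3 holds for all varieties.

**Remark 1** The domain in [19] is a compact set $X$ with nonempty interior. Our results apply there too. For entire $\varphi$ the functions (1.2) are entire, so restriction to $X$ is an isometry onto the RKHS on $X$, and $X$ contains a slice of a small ball. Conversely, the functions that we construct to show that a variety does not generate have compact spectrum, so they do not vanish identically on $X$.

## 2 Measures on Concentric Spheres

The sphere and the hyperplanes play different roles. Vanishing on the sphere makes the outermost layer of $\lambda$ real analytic. Vanishing on the hyperplanes makes that layer zero near an equator. The two tools, spherical harmonics and projections, were used separately for a single curve or surface in [6, 7, 10, 12, 17].

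In both lemmas $\lambda=\lambda_1+\lambda_2$, where $\lambda_1$ is carried by $\{|\xi|=t\}$ and $\lambda_2$ by $\{|\xi|\le t'\}$, with $0<t'<t$.

**Lemma 1** *If $\widehat\lambda$ vanishes on $\{|x|=\rho\}$ for some $\rho>0$, then $\lambda_1$ has a real analytic density with respect to surface measure.*

*Proof* Let $Y$ be a real homogeneous harmonic polynomial of degree $l$. The Funk–Hecke formula gives
$$\int e^{i\rho\theta\cdot\xi}Y(\theta)\,d\sigma(\theta)=\Big(\frac{i\rho}2\Big)^l\frac{\Gamma(n/2)}{\Gamma(l+n/2)}\,j_l(\rho|\xi|)\,Y(\xi),$$
where
$$j_l(s)=\sum_{k\ge0}\frac{\Gamma(l+n/2)}{k!\,\Gamma(l+k+n/2)}\Big(-\frac{s^2}4\Big)^k.$$
Hence $\int j_l(\rho|\xi|)Y(\xi)\,d\lambda(\xi)=0$. As $l\to\infty$, $j_l\to1$ uniformly on $[0,\rho t]$. For large $l$ it follows that
$$\Big|\int Y(\xi/t)\,d\lambda_1(\xi)\Big|\le4\,(t'/t)^l\,\|\lambda_2\|\max_{|\omega|=1}|Y(\omega)|.\tag{2.1}$$

Let $\{Y_{l,k}\}_{k\le d_l}$ be a real basis of these polynomials, orthonormal in $L^2(\sigma)$. Then $d_l=O(l^{n-2})$, and $|Y_{l,k}|\le\sqrt{d_l}$ on the unit sphere. By (2.1), the series
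$$g(z)=\sum_{l,k}Y_{l,k}(z)\int Y_{l,k}(\xi/t)\,d\lambda_1(\xi)$$
converges locally uniformly in the real ball $|z|<t/t'$. Its sum is harmonic, and so real analytic on the unit sphere. Spherical harmonics determine a measure on the sphere, so $\lambda_1$ is the image of $g\,d\sigma$ under $\omega\mapsto t\omega$. □

Write $\xi=(\xi',\xi^n)\in\mathbb R^{n-1}\times\mathbb R$.

**Lemma 2** *Suppose that $\lambda_1$ has a continuous density $g$, and that $\widehat\lambda$ vanishes on the hyperplanes $x^n=c_1$ and $x^n=c_2$, where $c_1\ne c_2$. Then $g$ vanishes on a nonempty open subset of $\{|\xi|=t\}$.*

*Proof* For $k=1,2$, the image of $e^{ic_k\xi^n}d\lambda(\xi)$ under $\xi\mapsto\xi'$ has Fourier transform $\widehat\lambda(\cdot,c_k)=0$. So this image is zero. Only $\lambda_1$ contributes to it on the set $t'<|\xi'|<t$. There, with $h=\sqrt{t^2-|\xi'|^2}$, we obtain
$$e^{ic_kh}g(\xi',h)+e^{-ic_kh}g(\xi',-h)=0,\qquad k=1,2.$$
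The determinant of this system is $2i\sin((c_1-c_2)h)$, which is nonzero for small $h>0$. □

*Proof of Theorem 2* Translating $\widehat\lambda$ multiplies $\lambda$ by a unimodular function. After a translation and a rotation, we may assume that the sphere and the hyperplanes are those of Lemmas 1 and 2.

Suppose that $\lambda\ne0$. Every nonempty subset of $T$ has a largest element. Let $t$ be the largest radius for which the restriction $\lambda_1$ of $\lambda$ to $\{|\xi|=t\}$ is nonzero. If $t=0$, then $\widehat\lambda$ is a nonzero constant, which is impossible. So $t>0$, and $\lambda-\lambda_1$ is carried by a ball of radius $t'<t$. By Lemma 1, $\lambda_1$ has a real analytic density, and by Lemma 2 this density vanishes on an open set. The sphere is connected, so $\lambda_1=0$, a contradiction. □

## 3 The Subspace Generated by a Variety

We pass from finitely many spheres to full support by a category argument.

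**Lemma 3** *The space $\mathcal K_A$ is completely metrizable. The map $\varphi\mapsto\nu$ is continuous for weak convergence, and the functions $\varphi$ with finitely supported $\nu$ are dense in $\mathcal K_A$.*

*Proof* Let $\varphi_j\in\mathcal K_A$ converge locally uniformly to $\varphi$. Then $\varphi$ is entire and defines a radial kernel, and $\nu_j\to\nu$ weakly by Lévy's continuity theorem. The function $t^{-(n-1)/2}$, with value $\infty$ at $0$, is lower semicontinuous. So $\varphi\in\mathcal K_A$, and $\mathcal K_A$ is closed in the Fréchet space of entire functions.

For $\varphi\in\mathcal K_A$, the positive measure $\mu$ has an entire Fourier transform. Hence $\int e^{Rt}d\nu(t)<\infty$ for all $R$. Let $\nu_N$ be the image of $\nu|_{[0,N]}$ under $t\mapsto\lceil Nt\rceil/N$. It has finite support. Since no mass moves towards the origin, it defines a function $\varphi_N\in\mathcal K_A$. For $|s|\le R^2$ we have $|\Omega(t^2s)|\le e^{Rt}$, so dominated convergence gives $\varphi_N\to\varphi$ uniformly on that disc. □

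*Proof of Theorem 1* Let $I\subset(0,\infty)$ be an open interval with rational endpoints. By Lemma 3, the set $\{\varphi:\nu(I)>0\}$ is open. It is also dense, since we may replace $\nu$ by $(1-\varepsilon)\nu$ plus a sufficiently small point mass in $I$. Thus (1) holds on a dense $G_\delta$ set.

The varieties in (2) are parametrized by $p=(a,\rho,O,c_1,c_2)$, where $a\in\mathbb R^n$, $\rho>0$, $O$ is orthogonal and $c_1\ne c_2$. The variety $V_p$ consists of the points
$$a+\rho\theta\quad(|\theta|=1),\qquad O(z,c_1),\ O(z,c_2)\quad(z\in\mathbb R^{n-1}).$$
For fixed $\theta$ or $z$, each of these points depends continuously on $p$. For $y\in\mathbb R^n$, let $d_y(\varphi,p)$ be the squared distance from $K_y$ to $\mathcal H_{K,V_p}$. It is the infimum of the expressions
$$K(y,y)-2\sum_jb_jK(y,x_j)+\sum_{j,k}b_jb_kK(x_j,x_k)$$
over finite families of such points $x_j=x_j(p)$ and real numbers $b_j$. Each expression is continuous in $(\varphi,p)$, so $d_y$ is upper semicontinuous.

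Write the parameter space as an increasing union of compact sets $\mathcal P_m$. By compactness and upper semicontinuity, the sets
$$\mathcal U_{y,m}=\{\varphi\in\mathcal K_A:\ d_y(\varphi,p)<1/m\ \ \forall p\in\mathcal P_m\}$$
are open. If $\nu$ has finite support, Theorem 2 applied to $d\lambda=g\,d\mu$ shows that every $V_p$ generates $\mathcal H_K$. By Lemma 3, each $\mathcal U_{y,m}$ is therefore dense.

Suppose that $\varphi\in\mathcal U_{y,m}$ for all $y\in\mathbb Q^n$ and $m\in\mathbb N$. Then $K_y\in\mathcal H_{K,V_p}$ for all rational $y$ and all $p$. Since $y\mapsto K_y$ is continuous, (2) follows. Baire's theorem completes the proof. □

*Proof of Corollary 1* For the Gaussian, $d\nu$ is a multiple of $t^{n-1}e^{-t^2/4}dt$. So $e^{-s}\in\mathcal K_A$ for some finite $A$. The Bessel estimate $|\Omega(r^2)|\le C_nr^{-(n-1)/2}$ gives
$$|\varphi(r^2)|\le C_nA\,r^{-(n-1)/2}\qquad\forall\varphi\in\mathcal K_A,\ r>0.$$
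Hence convergence in $\mathcal K_A$ implies uniform convergence on $[0,\infty)$. Now apply Theorem 1. □

The varieties in Theorem 1 have the least possible dimension.

**Theorem 4** *If $K$ is a nonconstant radial kernel on $\mathbb R^n$, then no affine variety $V$ of dimension at most $n-2$ generates $\mathcal H_K$.*

*Proof* We have $4s\Omega''+2n\Omega'+\Omega=0$. Differentiating this equation and using induction, we get
$$s^j\Omega^{(j)}(s)=a_j(s)\Omega(s)+b_j(s)\Omega'(s)\tag{3.1}$$
with polynomials $a_j,b_j$ of degree at most $j$.

Let $P$ be a complex polynomial of degree at most $N$ in $\xi^1,\dots,\xi^{n-1}$. For $t>0$ put
$$f_{P,t}(x)=\int P(t\omega)e^{itx\cdot\omega}d\sigma(\omega)=P(-i\nabla)\big[\Omega(t^2|x|^2)\big]=\sum_{j=0}^Nq_j(x)\,t^{2j}\,\Omega^{(j)}(t^2|x|^2).$$
The $q_j$ are polynomials of degree at most $N$ that depend linearly on $P$. By (3.1),
$$|x|^{2N}f_{P,t}(x)=A_P(x,t)\,\Omega(t^2|x|^2)+B_P(x,t)\,\Omega'(t^2|x|^2),$$
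where $A_P,B_P$ are polynomials in $(x,t)$ of degree at most $3N$ in $x$, linear in $P$. So $f_{P,t}$ vanishes on $V$ provided that
$$A_P(\cdot,t)|_V=0,\qquad B_P(\cdot,t)|_V=0,\qquad f_{P,t}(0)=0.\tag{3.2}$$

The coordinate ring of $V$ has dimension at most $n-2$ [2, Sect. 2.8]. By Hilbert's theorem, the restrictions to $V$ of the polynomials of degree at most $3N$ form a space of dimension $O(N^{n-2})$. Thus (3.2) is a homogeneous linear system over $\mathbb C[t]$ with $O(N^{n-2})$ equations and $\binom{N+n-1}{n-1}$ unknowns. For large $N$ it has a solution $P_t$ whose coefficients are polynomials in $t$ with no common zero. For each $t>0$, $P_t$ is a nonzero polynomial in $n-1$ variables, so it does not vanish identically on $\{|\xi|=t\}$.

As $K$ is nonconstant, $\nu(J)>0$ for some compact $J\subset(0,\infty)$. The function $g(\xi)=P_{|\xi|}(\xi)\mathbf 1_J(|\xi|)$ is a nonzero element of $L^2(\mu)$. The corresponding function (1.2) is $\int_Jf_{P_t,t}\,d\nu(t)$, which vanishes on $V$. □

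## 4 Kernels with Faster Decay

In this section we prove Theorem 3. The measure $\nu$ may be singular with nowhere dense support, so smooth cutoffs on the spectrum are not available. Instead, we view a combination $v$ of the exponentials $e^{ix\cdot\xi}$, $x\in V$, as a solution of a differential equation in $\xi$. We then bound a derivative of $v$ at the origin by the norm of $v$ on a part of the spectrum. The two iterations below adapt the telescoping series method of control theory [13, 14].

**Lemma 4** *Suppose that $\nu$ is not carried by a set of Hausdorff dimension zero. Then there are a compact set $J\subset(0,\infty)$ and constants $C,\alpha>0$ such that $\nu_0=\nu|_J$ is nonzero and*
$$\nu_0(I)\le C|I|^\alpha\quad\text{for every interval }I.\tag{4.1}$$
*The assumption holds if $K\ne0$ and $K_0\in L^p$ with $1\le p<2n/(n-1)$.*

*Proof* The set $Z_\alpha$ of points $t$ with $\sup_{\delta>0}\delta^{-\alpha}\nu([t-\delta,t+\delta])=\infty$ has dimension at most $\alpha$ [4, Chap. 4]. So $\{0\}\cup\bigcap_mZ_{1/m}$ has dimension zero and does not carry $\nu$. Hence, for some $\alpha>0$, the supremum is bounded on a compact set $J\subset(0,\infty)$ of positive measure. This gives (4.1).

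For the last statement we may assume that $p\ge2$, since $K_0$ is bounded. As $K$ is nonconstant, there is a compact interval $J\subset(0,\infty)$ with $\nu(J)>0$. Let $h\ge0$ be smooth, supported in the unit ball and of integral one, and put $h_\delta=\delta^{-n}h(\cdot/\delta)$. For $r\in J$ and small $\delta$, Plancherel's theorem and Hölder's inequality give
$$\nu([r-\delta,r+\delta])\le\int_{||\xi|-r|\le2\delta}\mu*h_\delta\,d\xi\le C\delta^{1/2}\big\|K_0\,\widehat h(\delta\,\cdot)\big\|_2\le C\|K_0\|_p\,\delta^{\frac np-\frac{n-1}2}.$$
The exponent is positive, so $\nu|_J$ vanishes on sets of dimension zero. □

Until the proof of Theorem 3, let $\nu_0$ be any nonzero measure with compact support in $(0,\infty)$ that satisfies (4.1). Put
$$\|v\|^2=\iint|v(t\omega)|^2d\sigma(\omega)\,d\nu_0(t).$$
Fix $c>0$ so small that the compact set
$$G=\{r:\ \nu_0([r-\delta,r+\delta])\ge c\delta^2\ \ \forall\,0<\delta\le1\}$$
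has positive $\nu_0$-measure. This is possible because the points $r$ with $\nu_0([r-2^{-j},r+2^{-j}])<4c\,4^{-j}$ have measure $O(c\,2^{-j})$. To see this, cover the support by $O(2^j)$ intervals of length $2^{-j}$.

Below, $C$ denotes constants that depend only on $n$, $\nu_0$, $c$, the integer $k$ and the differential operators involved. A parameter is *small* if it is positive and below a threshold with the same dependence. Constant factors can therefore be absorbed into negative powers of a small parameter.

**Lemma 5** *Let $r\in G$, let $\delta$ be small, and put $I=[r-\delta,r+\delta]$. For $F\in C^{k+1}(I)$ and $0\le l\le k$,*
$$|F^{(l)}(r)|\le\delta^{-C}\Big(\int_I|F|^2d\nu_0\Big)^{1/2}+4\delta\max_I|F^{(k+1)}|.$$

*Proof* Let $S^2=\int_I|F|^2d\nu_0$. By Chebyshev's inequality, $|F|^2\le2S^2/(c\delta^2)$ on a subset of $I$ of measure at least $c\delta^2/2$. By (4.1), if $C$ is large, $k$ intervals of length $2\delta^C$ cannot cover this subset. So it contains $k+1$ points at mutual distances at least $\delta^C$.

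Let $P$ be the polynomial of degree at most $k$ that interpolates $F$ at these points. Lagrange's formula gives $|P^{(l)}(r)|\le\delta^{-C}S$. By Rolle's theorem, the real and imaginary parts of $(F-P)^{(j)}$ each have a zero in $I$ for every $j\le k$. Hence $|(F-P)^{(l)}|\le2(2\delta)^{k+1-l}\max_I|F^{(k+1)}|$ on $I$. □

Hyperplanes correspond to first order operators
$$L_j=u_j\cdot\nabla-ic_j,\qquad u_j\in\mathbb R^n,\ |u_j|=1,\ c_j\in\mathbb R,\quad 1\le j\le k,$$
where $k\ge1$ and repetitions are allowed. Put $\Sigma(\kappa)=\{\omega:|\omega|=1,\ |u_j\cdot\omega|\ge\kappa\ \forall j\}$. The point of the next lemma is that its error term involves only $w$, and no other derivative of $v$.

**Lemma 6** *Let $v\in C^\infty(\mathbb R^n)$ and $w=L_k\cdots L_1v$. For $r\in G$, small $\kappa$ and $\omega_0\in\Sigma(3\kappa)$,*
$$|w(r\omega_0)|\le\kappa^{-C}\|v\|+C\kappa W,\qquad W=\max_{|\xi|\le r+\kappa}\big(|w|+|\nabla w|\big).$$

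*Proof* Put $L_{k+1}=L_k$, $v_0=v$ and $v_j=L_jv_{j-1}$ for $1\le j\le k+1$. Then $v_k=w$, and $|v_{k+1}|\le CW$ for $|\xi|\le r+\kappa$. For a smooth function $\psi$ on the unit sphere, set
$$I_j(\psi,t)=\int\psi(\omega)v_j(t\omega)\,d\sigma(\omega).$$
Extend $\psi$ homogeneously of degree zero. Let $|\psi|_s$ be the maximum modulus, on the unit sphere, of its derivatives of order at most $s$.

*Step 1: three identities.* In polar coordinates, $L_j=(u_j\cdot\omega)\partial_t+t^{-1}X_j-ic_j$, where $X_j$ is the tangent field $u_j-(u_j\cdot\omega)\omega$. Hence
$$v_j=\sum_{l=0}^jD_{j,l}(t)\,\partial_t^lv.\tag{4.2}$$
Here $D_{j,l}(t)$ is a differential operator on the sphere of order at most $j-l$, with coefficients polynomial in $\omega$ and $1/t$. Moreover, $D_{j,j}=\prod_{q\le j}(u_q\cdot\omega)$. Where no $u_q\cdot\omega$ vanishes, we can solve this triangular system and obtain
$$\partial_t^{k+1}v=\sum_{j=0}^{k+1}E_j(t)\,v_j.\tag{4.3}$$
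The operators $E_j(t)$ on the sphere have order at most $k+1$. Their coefficients are polynomial in $\omega$, $1/t$ and the functions $1/(u_q\cdot\omega)$.

For the third identity, fix $1\le j\le k+1$ and write $u=u_j$. Let $t,t'$ be within $\kappa^4$ of $r$, and let $\omega\in\Sigma(\kappa/2)$. Put
$$\tau=\tau(t,t',\omega)=t(u\cdot\omega)\left(\sqrt{1+\frac{t'^2-t^2}{t^2(u\cdot\omega)^2}}-1\right),\qquad T_{t,t'}\omega=\frac{t\omega+\tau u}{t'}.$$
This map follows the line through $t\omega$ with direction $u$ to the sphere of radius $t'$. It moves $\omega$ by at most $C|t-t'|/\kappa$, and its inverse is $T_{t',t}$. For $\omega'=T_{t,t'}\omega$, projection along $u$ shows that
$$t^{n-1}|u\cdot\omega|\,d\sigma(\omega)=t'^{\,n-1}|u\cdot\omega'|\,d\sigma(\omega').$$
Integrating $L_jv_{j-1}=v_j$ along the line gives
$$v_{j-1}(t\omega)=e^{-ic_j\tau(t,r,\omega)}v_{j-1}(rT_{t,r}\omega)-\int_t^re^{-ic_j\tau}\,(\partial_{t'}\tau)\,v_j(t'T_{t,t'}\omega)\,dt'.$$
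Multiply by a function $\psi$ supported in $\Sigma(\kappa/2)$, integrate, and change variables. The result is
$$I_{j-1}(\psi,t)=I_{j-1}(\psi^*,r)+\int_t^rI_j(\psi_{t'},t')\,dt'.\tag{4.4}$$
Each of $\psi^*$ and $\psi_{t'}$ has the form $a\cdot(\psi\circ T)$ on the transported support and is zero elsewhere. Here $T$ is $T_{r,t}$ or $T_{t',t}$, and $a$ is determined by the formulas above.

Set $\omega=\xi/\sqrt{\xi\cdot\xi}$ in these formulas. Then $a$, $T$ and the coefficients in (4.2) and (4.3) extend holomorphically to the complex $\kappa^2$-neighbourhood of $\Sigma(\kappa/4)$, with bound $\kappa^{-C}$. By Cauchy's estimates, their derivatives of order $q$ on $\Sigma(\kappa/4)$ are at most $q!\,\kappa^{-C(q+1)}$. A derivative of order $s$ of $a\cdot(\psi\circ T)$ is thus a sum of at most $(C(s+1))^s$ terms, each bounded by $s!\,\kappa^{-C(s+1)}|\psi|_s$. The same count applies to the transposes $D_{j,l}^\top$ and $E_j^\top$. So for every $s\ge0$, with $C$ independent of $s$,
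$$|a\cdot(\psi\circ T)|_s\le\kappa^{-C(s+1)^2}|\psi|_s,\qquad|E^\top\psi|_s\le\kappa^{-C(s+1)^2}|\psi|_{s+\operatorname{ord}E},\tag{4.5}$$
where $E$ is any of the operators in (4.2) and (4.3).

*Step 2: one approximation.* Let $\psi$ be supported in $\Sigma(\kappa')$ with $\kappa'\ge\kappa$. Let $j\le k$ and $0<\delta\le\kappa^4$. By (4.2),
$$I_j(\psi,r)=\sum_{l\le j}F_l^{(l)}(r),\qquad F_l(t)=I_0\big(D_{j,l}(r)^\top\psi,\,t\big).$$
We apply Lemma 5 to each $F_l$. Its norm in $L^2(\nu_0)$ is at most $C|\psi|_k\|v\|$. By (4.3),
$$F_l^{(k+1)}(t)=\sum_{q=0}^{k+1}I_q\big(E_q(t)^\top D_{j,l}(r)^\top\psi,\,t\big).$$
For $|t-r|\le\delta$, apply (4.4) repeatedly until every term either has radius $r$ or has index $k+1$. This takes at most $k+1$ rounds, and all integrations are over intervals of length at most $\delta$. The supports move by at most $C\delta/\kappa\le C\kappa^3$ in total, so they stay in $\Sigma(\kappa/2)$. We conclude that
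$$|I_j(\psi,r)|\le\delta^{-C}|\psi|_k\|v\|+C\delta\sup_{q\le k,\ \widetilde\psi}\big(|I_q(\widetilde\psi,r)|+|\widetilde\psi|_0W\big).\tag{4.6}$$
By (4.5), there is a constant $C_1$ such that the supremum may be taken over the functions $\widetilde\psi$ with
$$\operatorname{supp}\widetilde\psi\subset\Sigma(\kappa'-C_1\delta/\kappa),\qquad|\widetilde\psi|_s\le\kappa^{-C_1(s+1)^2}|\psi|_{s+2k+1}\quad\forall s\ge0.\tag{4.7}$$

*Step 3: iteration.* Let $\chi(x)=\exp(-1/(1-x))$ for $0\le x<1$, and $\chi(x)=0$ for $x\ge1$. Then $|\chi^{(q)}|\le C^{q+1}q!^2$. Let $\psi_0$ be the multiple of $\chi(|\omega-\omega_0|^2/\kappa^2)$ with integral one. It is supported in $\Sigma(2\kappa)$, and $|\psi_0|_s\le\kappa^{-C_2(s+1)^2}$ for all $s$, with a constant $C_2$. Also
$$|w(r\omega_0)-I_k(\psi_0,r)|\le C\kappa W.\tag{4.8}$$

Put $B=\max\{C_1,C_2,2\}$, $b=2k+2$ and $\Lambda_m=\kappa^{-B(bm+1)^3}$. For $m\ge0$, let $\mathcal F_m$ be the set of smooth $\psi$ with
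$$\operatorname{supp}\psi\subset\Sigma\big((1+2^{-m})\kappa\big),\qquad|\psi|_s\le\kappa^{-B(s+bm+1)^3}\quad\forall s\ge0.$$
Then $\psi_0\in\mathcal F_0$. Let $N_m$ be the supremum of $|I_j(\psi,r)|$ over $j\le k$ and $\psi\in\mathcal F_m$. Clearly $N_m\le C_v\Lambda_m$, where $C_v$ depends on $v$ but not on $m$.

For $\psi\in\mathcal F_m$, use Step 2 with $\delta=\Lambda_{m+1}^{-3}\le\kappa^{m+4}$. Since $\kappa$ is small, $C_1\delta/\kappa\le2^{-m-1}\kappa$. Furthermore,
$$C_1(s+1)^2+B\big(s+b(m+1)\big)^3\le B\big(s+b(m+1)+1\big)^3.$$
So every $\widetilde\psi$ satisfying (4.7) lies in $\mathcal F_{m+1}$. Both $|\psi|_k$ and $|\widetilde\psi|_0$ are at most $\Lambda_{m+1}$. Hence (4.6) yields
$$N_m\le\Lambda_{m+1}^C\|v\|+\Lambda_{m+1}^{-1}(W+N_{m+1}),$$
with $C$ independent of $m$. Since $(\Lambda_1\cdots\Lambda_m)^{-1}N_m\to0$, iteration gives
$$N_0\le\|v\|\sum_{m\ge1}\frac{\Lambda_m^C}{\Lambda_1\cdots\Lambda_{m-1}}+W\sum_{m\ge1}\frac1{\Lambda_1\cdots\Lambda_m}.$$
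The second sum is at most $\kappa$. The $m$th term of the first is $\kappa^{Be_m}$, where
$$e_m=\sum_{q=1}^{m-1}(bq+1)^3-C(bm+1)^3.$$
This is a quartic polynomial in $m$ with positive leading coefficient, so $e_m-m$ is bounded below. The first sum is therefore at most a fixed negative power of $\kappa$. Together with (4.8), this proves the lemma. □

We now bring in the hypoelliptic factor.

**Lemma 7** *Let $Q$ be hypoelliptic. If $v\in C^\infty(\mathbb R^n)$ and $w=L_k\cdots L_1v$ satisfies $Q(-i\nabla)w=0$, then $|w(0)|\le C\|v\|$.*

*Proof* Let $d=\deg Q$, and let $\Phi$ be a fundamental solution of $Q(-i\nabla)$. We first check that each derivative of $\Phi$ is bounded by a power of $1/|\xi|$ near the origin.

By [9, Theorems 11.1.1 and 11.1.3], a distribution $u$ is smooth wherever $Q(-i\nabla)u$ is smooth, and there is $\rho\in(0,1]$ with $D^\beta Q/Q=O(|x|^{-\rho|\beta|})$ at infinity. Hence the derivatives of $1/Q$ of order $q$ are $O(|x|^{-\rho q})$. Cut $1/Q$ off smoothly on a large ball, and let $\Phi_0$ be the inverse Fourier transform of the result. Then $\xi^{\beta'}D^\beta\Phi_0$ is bounded when $\rho|\beta'|>|\beta|+n$, because its Fourier transform is integrable. Finally, $\Phi-\Phi_0$ is smooth, since $Q(-i\nabla)(\Phi-\Phi_0)$ is smooth. This proves the claim.

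Put $M(t)=\max_{|\xi|\le t}|w(\xi)|$. For $r\in G$ and small $\gamma$ we obtain
$$\max_{|\beta|\le d}\ \max_{|\xi|\le r+\gamma/2}|D^\beta w|\le\gamma^{-C}M(r+\gamma),\tag{4.9}$$
$$M(r-\gamma)\le\gamma^{-C}\sum_{|\beta|<d}\int|D^\beta w(r\omega)|\,d\sigma(\omega).\tag{4.10}$$
For (4.9), take a cutoff $\zeta$ at scale $\gamma$, equal to one for $|\xi|\le r+3\gamma/4$ and supported in $|\xi|\le r+\gamma$. Write $\zeta w=\Phi*Q(-i\nabla)(\zeta w)$. Each term of $Q(-i\nabla)(\zeta w)$ contains a derivative of $\zeta$, and integration by parts moves all derivatives off $w$. For (4.10), use Green's formula with $\Phi$ on the ball of radius $r$. In both cases $\Phi$ is evaluated only at distance at least $\gamma/4$ from the origin.

For $|\beta|<d$, the operator $D^\beta L_k\cdots L_1$ is again a product of the kind treated in Lemma 6. Apply that lemma with $\kappa\le\gamma/2$ to the integrands in (4.10), and bound $W$ by (4.9). The directions excluded in Lemma 6 have $\sigma$-measure at most $C\kappa$, and there we use (4.9) directly. With a constant $C_3$, this gives
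$$M(r-\gamma)\le(\gamma\kappa)^{-C}\|v\|+\kappa\gamma^{-C_3}M(r+\gamma).$$
The choice $\kappa=\gamma^{C_3+2}$ leads to
$$M(r-\gamma)\le\gamma^{-C}\|v\|+\gamma M(r+\gamma)\qquad(r\in G,\ \gamma\text{ small}).\tag{4.11}$$

By (4.1), $\nu_0$ has no atoms. For $m\ge1$, let $r_m$ be the smallest number with $\nu_0(G\cap(r_m,\infty))=2^{-m}\nu_0(G)$. Then $r_m\in G$, and
$$2^{-m-1}\nu_0(G)\le C(r_{m+1}-r_m)^\alpha.$$
If the constant $a$ is large, the numbers $\gamma_m=2^{-am}$ are small, $\gamma_1<r_1$, and $r_m+\gamma_m\le r_{m+1}-\gamma_{m+1}$. So (4.11) shows that $M_m=M(r_m-\gamma_m)$ satisfies
$$M_m\le\gamma_m^{-C}\|v\|+\gamma_mM_{m+1}.$$
The sequence $M_m$ is bounded, because $G$ is bounded and $w$ is continuous. Therefore
$$|w(0)|\le M_1\le\|v\|\sum_{m\ge1}2^{Cam-am(m-1)/2},$$
and the series converges. □

*Proof of Theorem 3* The last assertion is part of Lemma 4. For the first, write
$$V=\{Q=0\}\cup\bigcup_{j=1}^k\{u_j\cdot x=c_j\}.$$
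We may enlarge $V$. So assume that $k\ge1$, and replace $Q$ by $(|x|^2-1)Q$, which is again hypoelliptic. Now $V$ contains a sphere, so the polynomial
$$R(x)=\prod_{j=1}^ki(u_j\cdot x-c_j)$$
does not vanish identically on $V$.

Let $\mathcal E$ be the linear span of the functions $e_x(\xi)=e^{ix\cdot\xi}$ with $x\in V$. We have $L_k\cdots L_1e_x=R(x)e_x$, and $QR=0$ on $V$. So every $v\in\mathcal E$ satisfies the hypothesis of Lemma 7.

The measure $\nu|_J$ from Lemma 4 has no atoms. Split $J$ into disjoint Borel sets $J_1,J_2$ of positive measure, and apply Lemma 7 with $\nu_0=\nu|_{J_l}$ for $l=1,2$. In each case the functional $v\mapsto(L_k\cdots L_1v)(0)$ on $\mathcal E$ is bounded for the corresponding norm. By the Riesz theorem, there are $g_l\in L^2(\mu)$, vanishing outside $\{|\xi|\in J_l\}$, with
$$\int e^{ix\cdot\xi}g_l(\xi)\,d\mu(\xi)=R(x)\qquad\forall x\in V,\ l=1,2.$$
The functions $g_1$ and $g_2$ are nonzero and are carried by disjoint sets. So $g=g_1-g_2$ is nonzero in $L^2(\mu)$, while the function (1.2) that it defines vanishes on $V$. Hence $\mathcal H_{K,V}\ne\mathcal H_K$. □

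## References

1. Agranovsky, M., Berenstein, C., Kuchment, P.: Approximation by spherical waves in $L^p$-spaces. J. Geom. Anal. **6**, 365–383 (1996)
2. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
3. Fernández-Bertolin, A., Gröchenig, K., Jaming, P.: From Heisenberg uniqueness pairs to properties of the Helmholtz and Laplace equations. arXiv:1711.05520
4. Falconer, K.: Fractal Geometry: Mathematical Foundations and Applications. Wiley, Chichester (1990)
5. Giri, D.K., Srivastava, R.K.: Heisenberg uniqueness pairs for the finitely many parallel lines with an irregular gap. J. Fourier Anal. Appl. **28**(2) (2022)
6. González Vieli, F.J.: A uniqueness result for the Fourier transform of measures on the sphere. Bull. Aust. Math. Soc. **86**, 78–82 (2012)
7. Gröchenig, K., Jaming, P.: The Cramér–Wold theorem on quadratic surfaces and Heisenberg uniqueness pairs. J. Inst. Math. Jussieu **19**, 117–135 (2020)
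8. Hedenmalm, H., Montes-Rodríguez, A.: Heisenberg uniqueness pairs and the Klein–Gordon equation. Ann. Math. **173**, 1507–1527 (2011)
9. Hörmander, L.: The Analysis of Linear Partial Differential Operators II. Springer, Berlin (1983)
10. Jaming, P., Kellay, K.: A dynamical system approach to Heisenberg uniqueness pairs. J. Anal. Math. **134**, 273–301 (2018)
11. Karvonen, T.: Bumps and polynomials in RKHSs of translation-invariant kernels. arXiv:2102.10628, version of August 2026
12. Lev, N.: Uniqueness theorems for Fourier transforms. Bull. Sci. Math. **135**, 134–140 (2011)
13. Miller, L.: A direct Lebeau–Robbiano strategy for the observability of heat-like semigroups. Discrete Contin. Dyn. Syst. Ser. B **14**, 1465–1485 (2010)
14. Phung, K.D., Wang, G.: An observability estimate for parabolic equations from a measurable set in time and its applications. J. Eur. Math. Soc. **15**, 681–703 (2013)
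15. Rigat, S., Wielonsky, F.: Boundary value problems and Heisenberg uniqueness pairs. arXiv:2304.02318
16. Schoenberg, I.J.: Metric spaces and completely monotone functions. Ann. Math. **39**, 811–841 (1938)
17. Sjölin, P.: Heisenberg uniqueness pairs and a theorem of Beurling and Malliavin. Bull. Sci. Math. **135**, 125–133 (2011)
18. Sriperumbudur, B.K., Fukumizu, K., Lanckriet, G.R.G.: Universality, characteristic kernels and RKHS embedding of measures. J. Mach. Learn. Res. **12**, 2389–2410 (2011)
19. Sun, H.-W., Zhou, D.-X.: Reproducing kernel Hilbert spaces associated with analytic translation-invariant Mercer kernels. J. Fourier Anal. Appl. **14**, 89–101 (2008)
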